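# Self-exciting risk and the demand for reinsurance: a sharp comparison beyond exponential utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceci and Cretarola proved that an insurer with exponential utility retains no more risk in a dynamic contagion model than in the Cox model obtained by switching off self-excitation, provided that the value function is monotone in the claim intensity. We determine how far this comparison extends to utilities whose absolute risk aversion has infimum $a>0$ and supremum $b<\infty$. The setting is proportional reinsurance under the expected value principle, with bounded jumps and zero interest. If self-excited jumps do not lower the marginal value of wealth, the contagion retention is at most $b/a$ times the Cox retention. For every utility in the class, $b/a$ is the best constant. When risk aversion is monotone, it remains the best constant among models with a constant insurance premium. For constant premiums the value function is automatically monotone, and the original comparison characterizes exponential utility within the class. In particular, it fails for every non-exponential member with decreasing absolute risk aversion.

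**Keywords:** Optimal reinsurance; Hawkes processes; Cox processes; comparative statics; risk aversion.

## 1. Introduction

Insurance claims often arrive in clusters, which may be started by an external event or by earlier claims. The dynamic contagion process of Dassios and Zhao (2011) contains both mechanisms, and a basic question is how each affects the amount of reinsurance that an insurer should buy. Cao et al. (2020) study this model under a mean–variance criterion, and Brachetta et al. (2024) under exponential utility and partial information. For purely self-exciting claims, Wu et al. (2024) solve a dynamic proportional reinsurance problem, and Bernis et al. (2025) find the mean–variance optimal static contract.

Ceci and Cretarola (2024) compare the optimal retention $u^*$ in the contagion model with the optimal retention $u^{*,cox}$ when self-excitation is removed. Their Proposition 7.1 concerns exponential utility and proportional reinsurance priced by the expected value principle. It states that
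$$u^*\le u^{*,cox}\tag{1.1}$$
whenever a higher intensity makes the insurer worse off. The reason appears general: a self-exciting claim is also bad news about the future, so cover against it is worth more. We know of no result that decides whether (1.1) holds for other utilities.

In this work we answer that question for utilities whose absolute risk aversion $A$ satisfies $0<a:=\inf A\le b:=\sup A<\infty$. We assume bounded jumps and zero interest. Theorem 4.1 shows that
$$u^*\le \frac ba\,u^{*,cox}\tag{1.2}$$
if self-excited jumps do not lower the marginal value of wealth. For exponential utility this hypothesis follows from that of Ceci and Cretarola, and (1.2) is (1.1).

Our main result, Theorem 4.2, is that the constant $b/a$ cannot be lowered for any utility in the class. If $A$ is monotone, the extremal examples have a constant insurance premium. For every non-exponential utility in the class, (1.1) fails in some model with a constant premium. All the examples have a value function that is monotone in the intensity, and their branching ratio can be arbitrarily small.

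The failure can be almost total. For $U(x)=-e^{-x}-e^{-100x}$ there is a model with a constant premium, and a state, at which the Cox insurer retains at most 2% of each claim. Adding self-excitation raises the retention at that state to at least 99%.

The case of decreasing risk aversion is the surprising one. Contagion makes such an insurer poorer, which should make her more cautious, and the hedging motive points the same way. In one period, Eeckhoudt and Kimball (1992) show that independent or suitably positively dependent background risk raises insurance demand when absolute risk aversion and prudence both decrease. The utility just displayed has both properties.

The reversal comes from a dynamic effect. A very rare, very large claim acts as a cap on future retention, and self-excitation lowers this cap. The cap binds only when the insurer is rich. To leading exponential order, it therefore lowers the value of good states and leaves the value of bad states unchanged. The wealth at which her effective risk aversion falls from $b$ to $a$ then moves down, by an amount proportional to the size of the portfolio.

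Several ingredients have precedents. Grossman and Vila (1992) and Gollier et al. (1997) study how future constraints and flexibility affect present risk taking. Beiglböck et al. (2012) use events of small probability to break a different comparison in incomplete markets. Lemma 3.2 is a version, for constrained strategies and utilities on the real line, of bounds due to Kramkov and Sîrbu (2006). The second case in Section 6 builds a deterioration of background risk of the kind studied by Eeckhoudt et al. (1996).

Sections 2 and 3 set out the model and the control problem. Section 4 states the comparison results and proves the upper bound. Sections 5 and 6 construct the examples. Two technical proofs are given in Appendix A.

## 2. The mathematical framework

Fix a horizon $T>0$ and constants $\alpha,\beta,\rho>0$.

**Assumption 2.1.** The claim size distribution $F^{(1)}$ and the external shock distribution $F^{(2)}$ are concentrated on bounded subsets of $(0,\infty)$. The excitation function $\ell\ge0$ is measurable and bounded.

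We construct the claims by thinning, as in Brémaud and Massoulié (1996). Let $\Pi(dt,dv,dz)$, with $v>0$, and $m^{(2)}(dt,dz)$ be independent Poisson random measures with intensities $dt\,dv\,F^{(1)}(dz)$ and $\rho\,dt\,F^{(2)}(dz)$. Let $\mathbb F$ be their augmented filtration. The claim measure and the intensity are given by
$$m^{(1)}(dt,dz)=\Pi(dt,(0,\lambda_{t-}],dz),$$
$$d\lambda_t=\alpha(\beta-\lambda_t)\,dt+\int\ell(z)\,m^{(1)}(dt,dz)+\int z\,m^{(2)}(dt,dz).$$
The solution does not explode and has moments of all orders. The compensator of $m^{(1)}$ is $\lambda_{t-}F^{(1)}(dz)\,dt$, and a tilde denotes a compensated measure. We write $\mu=\int z\,F^{(1)}(dz)$. The *branching ratio* is $\alpha^{-1}\int\ell\,dF^{(1)}$.

**Remark 2.2.** On this space, raising the initial intensity raises the whole intensity path and only adds claims.

## 3. Problem formulation

The insurer receives a measurable premium rate $c(t,\lambda_{t-})\ge0$ with at most linear growth in $\lambda$. A strategy is a predictable process $u$ with values in $[0,1]$, the retained fraction of each claim. Reinsurance is priced by the expected value principle with loading $\theta>0$. The loss over $(t,s]$ and the terminal wealth are
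$$L^u_{t,s}=(1+\theta)\mu\int_t^s(1-u_r)\lambda_r\,dr+\int_{(t,s]}\int u_rz\,m^{(1)}(dr,dz),$$
$$X^u_T=x+\int_t^Tc(s,\lambda_s)\,ds-L^u_{t,T}.$$
We abbreviate $L^u=L^u_{0,T}$. Adding a constant to $c$ only translates wealth, so examples with a constant premium will be written with $c=0$.

**Assumption 3.1.** The utility $U\in C^2(\mathbb R)$ has $U'>0$, and $A=-U''/U'$ satisfies $a:=\inf A>0$ and $b:=\sup A<\infty$.

Then $U$ is bounded above, and we normalize $U(+\infty)=0$. Since $U'(y)=\int_y^\infty AU'$, for $r\ge0$ we have
$$a|U|\le U'\le b|U|,\qquad \frac{U(y-r)}{U(y)},\ \frac{U'(y-r)}{U'(y)}\in[e^{ar},e^{br}].\tag{3.1}$$

The value function is
$$V(t,x,\lambda)=\sup_u\mathbb E_{t,x,\lambda}[U(X^u_T)].$$
A *model* is a choice of the data above for which $V$ is locally bounded. We verify this in each example. The *Cox counterpart* has the same data except that $\ell=0$, and is marked by the superscript $cox$. Its value function is locally bounded, because the cost of full reinsurance is at most an affine function of $\lambda$ and of the Poisson number of shocks.

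For a random variable $W$ with $\mathbb E[U'(W)]<\infty$, put
$$A^-(W)=\frac{\mathbb E[U'(W)]}{\mathbb E[U'(W)/A(W)]},\qquad A^+(W)=\frac{\mathbb E[U'(W)A(W)]}{\mathbb E[U'(W)]}.$$

**Lemma 3.2.** *An optimal strategy exists from every state $(t,x,\lambda)$. Let $\hat X$ be its terminal wealth. The function $V(t,\cdot,\lambda)$ has a locally Lipschitz derivative, and*
$$V_x=\mathbb E[U'(\hat X)]\in\big[a|V|,\,b|V|\big].$$
*For almost every $x$, the indirect risk aversion $A_V=-V_{xx}/V_x$ satisfies*
$$a\le A^-(\hat X)\le A_V\le A^+(\hat X)\le b.\tag{3.2}$$

The part of the Hamilton–Jacobi–Bellman operator that depends on $u$ is $\lambda$ times
$$(1+\theta)\mu uV_x(t,x,\lambda)+\int V(t,x-uz,\lambda+\ell(z))\,F^{(1)}(dz).$$
Let $u^*(t,x,\lambda)$ be its unique maximizer over $[0,1]$. Define
$$R(u)=\frac1\mu\int z\,\frac{V_x(t,x-uz,\lambda+\ell(z))}{V_x(t,x,\lambda)}\,F^{(1)}(dz).\tag{3.3}$$
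This function is continuous and strictly increasing. For $u\in[0,1]$,
$$R(u)\ge1+\theta\ \Longrightarrow\ u^*\le u,\qquad R(u)\le1+\theta\ \Longrightarrow\ u^*\ge u.\tag{3.4}$$

**Proposition 3.3 (The optimal strategy).** *Every optimal strategy $\hat u$, with wealth process $(\hat X_s)$, satisfies $\hat u_s=u^*(s,\hat X_{s-},\lambda_{s-})$, $ds\otimes d\mathbf P$-almost everywhere.*

Both results are proved in Appendix A.

## 4. Comparison results

We use two monotonicity conditions. The second refers to a given pair $(t,\lambda)$.

* **(M1)** $V(s,y,\cdot)$ is nonincreasing for every $(s,y)$.
* **(M2)** $V_x(t,y,\lambda+\ell(z))\ge V_x(t,y,\lambda)$ for every $y$ and $F^{(1)}$-almost every $z$.

By Remark 2.2, (M1) holds whenever $c(t,\cdot)$ is nonincreasing, and in particular for constant premiums. For exponential utility, $V=-e^{-ax}\varphi(t,\lambda)$. Then (M1) is the hypothesis of Ceci and Cretarola that $\varphi$ increases in $\lambda$, and it implies (M2) everywhere.

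**Theorem 4.1.** *In every model satisfying (M2) at $(t,\lambda)$,*
$$u^*(t,x,\lambda)\le\frac ba\,u^{*,cox}(t,x,\lambda)\qquad\text{for all }x.$$

*Proof.* Let $g(v)=\mu^{-1}\int ze^{vz}F^{(1)}(dz)$, and let $\hat v>0$ solve $g(\hat v)=1+\theta$. By (M2) and (3.2), $R(u)\ge g(au)$. By (3.2) for the Cox counterpart, $R^{cox}(u)\le g(bu)$. Hence (3.4) gives
$$u^*\le\min(1,\hat v/a),\qquad u^{*,cox}\ge\min(1,\hat v/b).\qquad\square$$

Call a model *monotone* if it satisfies (M1), satisfies (M2) at $(0,\beta)$, and has nondecreasing $\ell$.

**Theorem 4.2 (Sharpness).** *Let Assumption 3.1 hold with $a<b$, and let $\varepsilon>0$.*

*(i) Suppose that $A(-\infty)=b$ and $A(+\infty)=a$, as is the case when $A$ is nonincreasing. There are a monotone model with constant premium and a capital $x$ such that*
$$u^*(0,x,\beta)\ge1-\varepsilon,\qquad u^{*,cox}(0,x,\beta)\le\frac ab+\varepsilon.$$

*(ii) Suppose that $A(y_1)<A(y_2)$. There are a monotone model and a capital $x$ such that*
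$$u^*(0,x,\beta)=1,\qquad u^{*,cox}(0,x,\beta)\le\frac{A(y_1)}{A(y_2)}+\varepsilon.$$
*If $y_1<y_2$, the premium can be taken constant.*

*In all cases the branching ratio can be taken below $\varepsilon$. In the examples with constant premium, $T,\alpha,\rho$ and $F^{(2)}$ may be prescribed.*

**Corollary 4.3.** *Let Assumption 3.1 hold.*

*(i) The constant $b/a$ in Theorem 4.1 is the smallest possible for the given $U$, even among models satisfying (M1).*

*(ii) If $A$ is monotone, it is the smallest possible among models with constant premium.*

*(iii) The inequality $u^*\le u^{*,cox}$ holds at every state of every model with constant premium if and only if $U$ is exponential.*

*Proof.* If $a=b$, Theorem 4.1 applies to every model with constant premium, and $\ell=0$ gives equality.

Let $a<b$. For (i), apply Theorem 4.2(ii) with $A(y_1)\to a$ and $A(y_2)\to b$. If $A$ is nondecreasing, these points satisfy $y_1<y_2$. If $A$ is nonincreasing, Theorem 4.2(i) applies. This proves (ii). For (iii), either $A$ is nonincreasing or $A(y_1)<A(y_2)$ for some $y_1<y_2$. In both cases Theorem 4.2 gives a counterexample with constant premium. $\square$

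In the next two sections the data depend on an integer $n\to\infty$. The letter $C$ denotes constants independent of $n$, and
$$h(\tau)=\frac{1-e^{-\alpha\tau}}{\alpha}.$$

## 5. Rare large claims and decreasing risk aversion

Here we prove Theorem 4.2(i). Take $c=0$, $\beta=n$ and $1+\theta=e^a$. A claim equals $1$ with probability $1-p$ and $n^2$ with probability $p$, where
$$p=\exp(-bn^2-n^{7/4}),\qquad \ell(z)=\kappa n^2\mathbf 1_{\{z>1\}}.$$
Both $\mu-1$ and the branching ratio vanish faster than any power of $n$. The Cox counterpart is the case $\kappa=0$.

For $\eta\in[a,b]$ and $u\in[0,1]$, set
$$k(\eta,u)=\eta e^a(1-u)+e^{\eta u}-1,\qquad k_\eta=\min_uk(\eta,u)=k(\eta,a/\eta)>0.$$
The function $k$ increases in $\eta$, and $k(a,\cdot)$ is strictly decreasing. Fix $\kappa$ with $0\le\kappa k_bh(T)\le b-a$, and define
$$\bar u(\tau)=1-\frac{\kappa k_bh(\tau)}b\in[a/b,1],\qquad \Gamma(\kappa)=\int_0^Tk(a,\bar u(\tau))\,d\tau.$$
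We will see that $\bar u(\tau)$ is the cap imposed by the large claims when the remaining time is $\tau$. Note that $\Gamma(\kappa)>\Gamma(0)$ for $\kappa>0$.

**Proposition 5.1.** *For every $w\in\mathbb R$,*
$$\lim_{n\to\infty}\frac1n\log|V(0,nw,n)|=\max\{\Gamma(\kappa)-aw,\ k_bT-bw\}.$$

The essential point is that only the first branch depends on $\kappa$.

### 5.1. The upper bound

Put $u_a(\tau)=\bar u(\tau)$ and $u_b(\tau)=a/b$. For $\eta\in\{a,b\}$ and $\tau=T-t$, define
$$B_\eta(\tau)=\int_0^\tau e^{-\alpha(\tau-r)}k(\eta,u_\eta(r))\,dr,$$
$$\psi_\eta(t,x,\lambda)=-\eta x+B_\eta(\tau)(\lambda-n)+n\int_0^\tau k(\eta,u_\eta(r))\,dr.$$
Since $k(a,\bar u)\le k(a,a/b)\le k_b$, we have $0\le B_a\le B_b=k_bh$. Therefore
$$\eta u+\kappa B_\eta(\tau)\le b\qquad\text{for }\eta\in\{a,b\},\ 0\le u\le\bar u(\tau).\tag{5.1}$$

**Lemma 5.2.** *For large $n$ and every $(t,x,\lambda)$, some strategy satisfies*
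$$\log\mathbb E_{t,x,\lambda}\big[\max(e^{-aX^u_T},e^{-bX^u_T})\big]\le\max(\psi_a,\psi_b)+C\,\frac{n+\lambda}{\sqrt n}.$$

*Proof.* Consider the smoothed maximum
$$S=\sqrt n\,\log\big(e^{\psi_a/\sqrt n}+e^{\psi_b/\sqrt n}\big).$$
It exceeds $\max(\psi_a,\psi_b)$ by at most $\sqrt n\log2$. As a function of $(\psi_a,\psi_b)$, its gradient $(\pi_a,\pi_b)$ is a probability vector and its Hessian is $O(n^{-1/2})$. Use the smooth feedback
$$u=\frac{\pi_a\,a\,u_a+\pi_b\,b\,u_b}{\pi_a\,a+\pi_b\,b}\in[a/b,\bar u(\tau)].$$
It satisfies $\sum_\eta\pi_\eta\eta u=\sum_\eta\pi_\eta\eta u_\eta$.

Let $\psi_0=n\tau+h(\tau)(\lambda-n)\ge0$. For a constant $K$ to be chosen, set
$$\Psi=\exp\big(S+K\psi_0/\sqrt n+K\tau\big).$$
The generator applied to $\Psi$, divided by $\Psi$, has four parts. The constants in the following estimates do not depend on $K$, provided that $n$ is large in terms of $K$.

*Motion between events.* Here $d\psi_0/dt=-\lambda$ and
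$$\frac{d\psi_\eta}{dt}=\lambda\big[\eta e^a\mu(1-u)-k(\eta,u_\eta)\big].$$
By the choice of $u$, the contribution is
$$-\lambda\sum_\eta\pi_\eta(e^{\eta u_\eta}-1)+\lambda\,O(\mu-1)-\frac{K\lambda}{\sqrt n}-K.$$

*Unit claims.* Such a claim raises $S$ by $\sum_\eta\pi_\eta\eta u_\eta+O(n^{-1/2})$. By convexity of the exponential, the contribution is at most
$$\lambda\sum_\eta\pi_\eta(e^{\eta u_\eta}-1)+\frac{C\lambda}{\sqrt n}.$$

*Large claims.* By (5.1), such a claim raises each $\psi_\eta$, and hence $S$, by at most $bn^2$. The contribution is at most
$$\lambda p\exp\big(bn^2+K\kappa Tn^{3/2}\big)\le\frac{\lambda}{\sqrt n}.$$

*External shocks.* These raise $\log\Psi$ by a bounded amount, so they contribute at most $C$.

The sum is at most $(C-K)(1+\lambda/\sqrt n)$. For $K\ge C$, the process $\Psi$ is a nonnegative local supermartingale, hence a supermartingale. Since $\Psi_T\ge\max(e^{-aX^u_T},e^{-bX^u_T})$, the claim follows. $\square$

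By (3.1), $|U(y)|\le|U(0)|\max(e^{-ay},e^{-by})$. The lemma therefore shows that $V$ is locally bounded, and it gives the upper bound in Proposition 5.1.

### 5.2. The lower bound

Let $\sigma\le T$ be a stopping time. Let $(\nu_s)_{s>\sigma}$ be bounded and $\mathcal F_\sigma$-measurable, with $0\le\nu_s\le\lambda_{s-}$. Let $N^\nu$ count the atoms of $\Pi$ after $\sigma$ with $z=1$ and $v\le\nu_s$. For every strategy,
$$L^u_{\sigma,T}\ge L^\nu:=(1-p)e^a\int_\sigma^T(1-u_s)\nu_s\,ds+\int_\sigma^Tu_s\,dN^\nu_s.$$
The intensity $(1-p)\nu$ of $N^\nu$ is bounded. Hence
$$\mathcal E=\exp\Big(\eta L^\nu-(1-p)\int_\sigma^Tk(\eta,u_s)\nu_s\,ds\Big)\tag{5.2}$$
is the terminal value of a true exponential martingale, and $\mathbb E[\mathcal E\mid\mathcal F_\sigma]=1$. Consequently,
$$\mathbb E\big[e^{\eta L^u_{\sigma,T}}\mid\mathcal F_\sigma\big]\ge\exp\Big((1-p)k_\eta\int_\sigma^T\nu_s\,ds\Big),\qquad\eta\in[a,b].\tag{5.3}$$

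For $a<\eta<b$, the limits assumed for $A$ imply that $U'(y)e^{\eta y}\to\infty$ as $y\to\pm\infty$. By (3.1), there is $c_\eta>0$ with $|U(y)|\ge c_\eta e^{-\eta y}$ for all $y$. Let $\hat u$ be optimal from $(0,nw,n)$, and write $L=L^{\hat u}$. With the upper bound already proved, we obtain
$$c_\eta e^{-\eta nw}\,\mathbb E[e^{\eta L}]\le|V(0,nw,n)|\le e^{Cn}.\tag{5.4}$$
From this initial state, $\lambda_t\ge n$ for all $t$.

**Lemma 5.3 (The implicit cap).** *Fix $d>0$. Let $|G|$ be the Lebesgue measure of*
$$G=\{t\le T:\hat u_t>\bar u(T-t)+d\}.$$
*For large $n$, $\mathbb E|G|\le\exp(-bdn^2/3)$.*

*Proof.* Let $\sigma$ be the first time in $G$ at which $\Pi$ has an atom with $z=n^2$ and $v\le n$, with $\sigma=\infty$ if there is none. Since $G$ is predictable,
$$\mathbf P(\sigma\le T)=np\,\mathbb E\big|G\cap(0,\sigma]\big|\ge np\big(\mathbb E|G|-T\,\mathbf P(\sigma\le T)\big).$$
Thus $\mathbb E|G|\le2\mathbf P(\sigma\le T)/(np)$ for large $n$.

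On $\{\sigma\le T\}$, put $\tau=T-\sigma$. The insurer pays at least $n^2(\bar u(\tau)+d)$ at time $\sigma$. Afterwards (5.3) applies with $\nu_s=\kappa n^2e^{-\alpha(s-\sigma)}$. Hence, on this event,
$$\mathbb E[e^{\eta L}\mid\mathcal F_\sigma]\ge\exp\Big(n^2\big[\eta(\bar u(\tau)+d)+(1-p)\kappa k_\eta h(\tau)\big]\Big).$$
For $\eta=b$ and $p=0$, the bracket equals $b+bd$. So we can fix $\eta\in(a,b)$ such that it is at least $b+bd/2$ for all $\tau$ and all large $n$. Now (5.4) gives
$$\mathbf P(\sigma\le T)\le\exp\big(Cn-(b+bd/2)n^2\big).$$
The definition of $p$ completes the proof. $\square$

*Proof of Proposition 5.1.* It remains to prove that each branch is a lower bound. For the second branch, combine (5.4) with (5.3) for $\sigma=0$ and $\nu=n$. Let $n\to\infty$ and then $\eta\uparrow b$.

For the first branch, fix $\eta\in(a,b)$ and $d>0$. Take $\mathcal E$ from (5.2) with $\sigma=0$, $\nu=n$ and $u=\hat u$. Since $k\ge0$ and $L^\nu\le e^anT+N^\nu_T$, we have $\mathbb E[\mathcal E^2]\le e^{Cn}$. Lemma 5.3, together with the Cauchy–Schwarz and Markov inequalities, gives
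$$\mathbb E\big[\mathcal E\,\mathbf 1_{\{|G|>d\}}\big]\to0.$$
The function $k(a,\cdot)$ is decreasing and Lipschitz on $[0,1]$. Therefore, on $\{|G|\le d\}$,
$$\int_0^Tk(\eta,\hat u_t)\,dt\ge\int_0^Tk(a,\hat u_t)\,dt\ge\Gamma(\kappa)-C'd,$$
where $C'$ depends only on $a$ and $T$. It follows that, for large $n$,
$$\mathbb E[e^{\eta L}]\ge\tfrac12\exp\big((1-p)n(\Gamma(\kappa)-C'd)\big).$$
Insert this in (5.4), let $n\to\infty$, and then let $d\downarrow0$ and $\eta\downarrow a$. $\square$

### 5.3. The optimal retentions

*Proof of Theorem 4.2(i).* Choose $\kappa>0$ so small that $\bar u(T)\ge1-\varepsilon$. Set
$$w_1=\frac{k_bT-\Gamma(\kappa)}{b-a}<w_2=\frac{k_bT-\Gamma(0)}{b-a}.$$
On $[w_1,w_2]$, the limit in Proposition 5.1 has slope $-a$ in the contagion model and slope $-b$ in the Cox model. By Lemma 3.2, $\log V_x-\log|V|$ is bounded. Writing $A_V(y)$ for $A_V(0,y,n)$, we conclude that
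$$\int_{nw_1}^{nw_2}\big[(A_V(y)-a)+(b-A_{V^{cox}}(y))\big]\,dy=o(n).$$
Both terms of the integrand are nonnegative by (3.2). Hence there are intervals $[x_n-1,x_n]\subset[nw_1,nw_2]$ over which the integral tends to zero. For $u\in[0,1]$, this gives
$$\frac{V_x(0,x_n-u,n)}{V_x(0,x_n,n)}\to e^{au},\qquad \frac{V^{cox}_x(0,x_n-u,n)}{V^{cox}_x(0,x_n,n)}\to e^{bu}.\tag{5.5}$$

We evaluate (3.3) at $(0,x_n,n)$. In the Cox model, $\liminf R^{cox}(u)\ge e^{bu}$, which exceeds $1+\theta$ when $u>a/b$. Thus $\limsup u^{*,cox}\le a/b$.

In the contagion model, take $u=\bar u(T)<1$. Lemmas 3.2 and 5.2, with (5.1), give
$$V_x(0,x_n-un^2,n+\kappa n^2)\le\exp\big(bn^2+Cn^{3/2}\big).$$
Also $V_x(0,x_n,n)\ge a|U(x_n)|\ge e^{-Cn}$. The large claims therefore contribute at most $\exp(-n^{7/4}+Cn^{3/2})$ to $R(u)$. By (5.5), $R(u)\to e^{au}<1+\theta$. Hence $u^*\ge\bar u(T)\ge1-\varepsilon$ for large $n$.

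Condition (M1) holds because the premium is constant. It remains to check (M2). The strategy of Lemma 5.2 started from $(0,0,n)$ has $\mathbb E[e^{bL^u}]\le e^{Cn}$. By (3.1),
$$|V(0,y,n)|\le e^{Cn}|U(y)|\qquad\text{for all }y.$$
On the other hand, (3.1) and (5.3), with $\eta=a$ and $\nu_s=\kappa n^2e^{-\alpha s}$, give
$$|V(0,y,n+\kappa n^2)|\ge|U(y)|\exp\big((1-p)k_a\kappa h(T)n^2\big).$$
For large $n$, the second value exceeds $b/a$ times the first, for all $y$. Since $a|V|\le V_x\le b|V|$, condition (M2) holds at $(0,n)$. $\square$

## 6. Many small claims and general risk aversion

Here we prove Theorem 4.2(ii). The claims will be so small that reinsurance hardly affects terminal wealth. We can then place the outcomes that carry most of the marginal utility near $y_2$ in the Cox model and near $y_1$ in the contagion model.

Choose numbers with
$$A(y_1)<a_1<a_2<b_1<A(y_2),\qquad \frac{a_2}{b_1}\le\frac{A(y_1)}{A(y_2)}+\varepsilon.$$
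Put
$$\delta=n^{-10},\qquad\beta=n^{19},\qquad p=n^{-18},\qquad1+\theta=e^{a_2\delta}.$$
A claim equals $\delta$ with probability $1-p$ and $2\delta$ with probability $p$. We call the latter claims large. Let $\ell(z)=\bar\ell\,\mathbf 1_{\{z>\delta\}}$ with $\bar\ell=\gamma/\delta$. The remaining data depend on the order of $y_1$ and $y_2$.

**Case 1: $y_1<y_2$.** Take $c=0$, any fixed $\rho$ and $F^{(2)}$, and
$$\gamma=\frac{y_2-y_1}{nD},\qquad D=\int_0^Th(\tau)\,d\tau.$$

**Case 2: $y_1>y_2$.** Take $\gamma=n^{-3}$, external shocks of size $n^9$, and
$$c(t,\lambda)=\frac{\mathbf 1_{\{t>T-\zeta\}}}{\zeta}\Big[(y_3-y_2)\mathbf 1_{\{\lambda\le\beta\}}+(y_1-y_2)\mathbf 1_{\{\beta<\lambda\le\beta+n^{17/2}\}}\Big].$$
The constants $\rho>0$, $\zeta\in(0,T)$ and $y_3>y_1$ will be chosen independently of $n$.

In both cases $c$ is bounded uniformly in $n$ and nonincreasing in $\lambda$, so (M1) holds. For large $n$,
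$$n^{-3}\le\gamma\le C/n,\qquad\theta\mu+p\gamma^2\le C\delta^2,\qquad\beta\delta^2=1/n,\qquad\beta p=n.\tag{6.1}$$
The branching ratio $p\bar\ell/\alpha$ tends to zero.

### 6.1. Terminal wealth

Let $H(\tau)=\int_0^\tau e^{-(\alpha-p\bar\ell)r}\,dr$, and let $\mu_2$ be the mean of $F^{(2)}$. The expected integral of the intensity over $[t,T]$ is
$$\Lambda(t,\lambda)=H(T-t)\lambda+(\alpha\beta+\rho\mu_2)\int_0^{T-t}H(r)\,dr.$$
Set $\bar L(\lambda)=\mu\Lambda(0,\lambda)$.

**Lemma 6.1.** *For every $\xi\in\mathbb R$, uniformly over strategies and initial intensities $\lambda\in[\beta,2\beta]$,*
$$\mathbb E\big[e^{\xi(L^u-\bar L(\lambda))}\big]\le1+o(1).$$
*The same holds for the Cox counterpart, with $\bar L^{cox}$. For large $n$, $V$ is locally bounded.*

*Proof.* Write $H=H(T-t)$. Then
$$d\Lambda(t,\lambda_t)=-\lambda_t\,dt+\int H\ell(z)\,\tilde m^{(1)}(dt,dz)+\int Hz\,\tilde m^{(2)}(dt,dz).\tag{6.2}$$
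Hence $Y_t=L^u_{0,t}+\mu\Lambda(t,\lambda_t)$ satisfies
$$dY_t=\theta\mu(1-u_t)\lambda_t\,dt+\int\big(u_tz+\mu H\ell(z)\big)\,\tilde m^{(1)}(dt,dz)+\int\mu Hz\,\tilde m^{(2)}(dt,dz).\tag{6.3}$$
Put $\Xi_t=\xi Y_t+K\delta^2\Lambda(t,\lambda_t)$. Its jumps are $O(1/n)$. Use (6.1) and the inequality $e^j-1-j\le j^2$ for $|j|\le1$. The drift of $e^{\Xi}$, divided by $e^{\Xi}$, is then at most
$$(C-K)\delta^2\lambda_t+Cn^{-2}.$$
Here $C$ depends on $\xi$, but not on $K$ once $K\delta\le1$. For $K\ge C$, the process $\exp(\Xi_t-Cn^{-2}t)$ is a supermartingale. The estimate follows because $\delta^2\Lambda(0,\lambda)=O(1/n)$.

The proof also applies when $\bar\ell=0$. Starting it from an arbitrary $(t,\lambda)$ with $\xi=b$, and using (3.1), proves local boundedness. $\square$

Taking $\xi=\pm1$ gives $\mathbb E[\cosh(L^u-\bar L(\lambda))]\to1$. Thus $L^u-\bar L(\lambda)\to0$ in probability, uniformly in $u$, with every exponential moment bounded.

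Since $(H-h)'+\alpha(H-h)=p\bar\ell H$ and $\mu\mu_2\to0$, we also have
$$\bar L(\beta)-\bar L^{cox}(\beta)=\mu\beta p\bar\ell\int_0^TH(r)\,dr+o(1)=n\gamma D+o(1).\tag{6.4}$$
The limit is $y_2-y_1$ in Case 1 and zero in Case 2.

We next compute the premium income in Case 2. Let $\chi$ be the fraction of $(T-\zeta,T]$ that precedes the first external shock. Its law does not depend on $n$, and
$$\mathbf P(\chi=1)=e^{-\rho T},\qquad \mathbf P(\chi=0)=1-e^{-\rho(T-\zeta)},\qquad \mathbf P(0<\chi<1)\le\rho\zeta.$$
After a shock, the intensity stays above $\beta+n^{17/2}$ until $T$ when $n$ is large. The Cox model started from $\beta$ therefore earns $(y_3-y_2)\chi$.

The contagion model, started from $\beta$ or from $\beta+\bar\ell$, earns $(y_1-y_2)\chi$ if two events occur:

* at least one large claim arrives before $T-\zeta$;
* at most $n^{3/2}-1$ large claims arrive in total.

This follows from $\bar\ell=n^7$. The first event fails with probability at most $e^{-n(T-\zeta)}$. For the second, the intensity is below $2\beta$ until there have been $n^{3/2}$ large claims or $n$ shocks. Up to that time, large claims are dominated by a Poisson process of rate $2n$. Poisson tail bounds now show that both events occur outside a set of probability $O(e^{-n/C})$.

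Set $x_n=\bar L^{cox}(\beta)+y_2$, and start from $(0,y,\beta)$ with $|y-x_n|\le2\delta$. In the two models, terminal wealth differs from
$$(W,W^{cox})=\begin{cases}(y_1,\ y_2)&\text{in Case 1},\\[2pt] \big(y_2+(y_1-y_2)\chi,\ y_2+(y_3-y_2)\chi\big)&\text{in Case 2}\end{cases}$$
by a term that tends to zero in probability. This holds uniformly in $y$ and in the strategy, with bounded exponential moments.

We can arrange that
$$A^+(W)<a_1,\qquad A^-(W^{cox})>b_1.\tag{6.5}$$
In Case 1 this is immediate. In Case 2, $W\in[y_2,y_1]$ equals $y_1$ with probability $e^{-\rho T}$. A small $\rho$ therefore gives the first inequality for every $\zeta$. Fix this $\rho$, and let $\zeta\to0$ and $y_3\to\infty$. The event $\{\chi>0\}$ contributes at most $\rho\zeta U'(y_2)+U'(y_3)\to0$ to $\mathbb E[U'(W^{cox})]$. Hence $A^-(W^{cox})\to A(y_2)$, which gives the second inequality.

By uniform integrability, (3.2) and (6.5), for large $n$,
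$$A_V(0,y,\beta)\le a_1,\qquad A_{V^{cox}}(0,y,\beta)\ge b_1\qquad\text{for a.e. }y\in[x_n-2\delta,x_n].\tag{6.6}$$

### 6.2. The optimal retentions

The next lemma verifies (M2) and bounds the effect of one large claim on marginal value.

**Lemma 6.2.** *For large $n$ and all $y\in\mathbb R$,*
$$V_x(0,y,\beta)\le V_x(0,y,\beta+\bar\ell)\le2V_x(0,y,\beta).$$

*Proof.* Let $\Delta=\bar L(\beta+\bar\ell)-\bar L(\beta)=\mu H(T)\bar\ell$, which is of exact order $\gamma$. Use the same strategy $u$ from $(0,y,\beta+\bar\ell)$ and from $(0,y-\Delta,\beta)$. Denote the losses by $L',L$ and the terminal wealths by $X',X$.

Let $\lambda^e\ge0$ be the difference of the intensities. The additional claims form a measure $m^e$ with compensator $\lambda^e_{t-}F^{(1)}(dz)\,dt$. Subtracting the two copies of (6.2) shows that $\int_0^T\lambda^e_t\,dt$ has mean $H(T)\bar\ell$ and variance at most $Cp\bar\ell^3\le C\bar\ell^2$. Subtracting the two copies of (6.3) gives
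$$L'-L-\Delta=\theta\mu\int_0^T(1-u_t)\lambda^e_t\,dt+\int_0^T\!\!\int\big(u_tz+\mu H(T-t)\ell(z)\big)\,\tilde m^e(dt,dz).$$
By (6.1), its $L^2$ norm is at most
$$C\delta^2\bar\ell+C\delta\sqrt{\bar\ell}\le C\sqrt{\delta\gamma}\le Cn^{-1/2}\gamma^2.$$
The two premium incomes are bounded and agree outside an event of exponentially small probability. Thus $\|X'-X\|_2=o(\gamma^2)$, uniformly in $u$ and $y$.

Put $q(y)=|U(y-\bar L(\beta+\bar\ell))|$. By Lemma 6.1, both $X$ and $X'$ differ from $y-\bar L(\beta+\bar\ell)$ by variables with bounded exponential moments. From (3.1) we get
$$\|U'(X)\|_2+\|U'(X')\|_2\le Cq(y).$$
Together with Jensen's inequality and Lemma 3.2, this also shows that both value functions and their first derivatives are comparable to $q(y)$ in absolute value, uniformly in $n$ and $y$.

Let $G(y)=V(0,y,\beta+\bar\ell)-V(0,y-\Delta,\beta)$. The Cauchy–Schwarz inequality, followed by a supremum over strategies, gives $|G|\le o(\gamma^2)q$. By (3.2), $|G''|\le Cq$ almost everywhere. The function $q$ changes by a bounded factor on unit intervals, so Taylor's formula yields
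$$|G'(y)|\le\Big(\frac{o(\gamma^2)}r+Cr\Big)q(y),\qquad0<r\le1.$$
Optimizing over $r$ gives $|G'(y)|\le o(\gamma)V_x(0,y,\beta)$. By (3.2) again,
$$e^{a\Delta}-o(\gamma)\le\frac{V_x(0,y,\beta+\bar\ell)}{V_x(0,y,\beta)}\le e^{b\Delta}+o(\gamma),$$
uniformly in $y$. Since $\Delta$ is of exact order $\gamma\to0$, the lemma follows. $\square$

*Proof of Theorem 4.2(ii).* By Lemma 6.2, the model is monotone for large $n$. Evaluate (3.3) at $(0,x_n,\beta)$. From (6.6), Lemma 6.2 and $p=o(\delta)$,
$$R(1)\le e^{a_1\delta}+4pe^{2b\delta}<e^{a_2\delta}=1+\theta$$
for large $n$. Hence $u^*=1$. In the Cox model, (6.6) gives $R^{cox}(u)\ge e^{b_1u\delta}$ for $u\in[0,1]$. Hence $u^{*,cox}\le a_2/b_1$. $\square$

**Remark 6.3.** All comparisons are between retentions at the same time, wealth and intensity. The examples have two claim sizes, of which only the larger is self-exciting. We have not determined the best constant when $\ell$ must be linear, or when the premium must be constant and $A$ is not monotone. The limited excess-of-loss comparison of Ceci and Cretarola (2024, Proposition 7.2) is not treated here.

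## Appendix A. Technical proofs

*Proof of Lemma 3.2.* Fix $(t,\lambda)$ and write $V(x)$ for the value function.

*Existence.* The strategies form a closed bounded convex subset of $L^2(\lambda_{s-}\,ds\otimes d\mathbf P)$, and $u\mapsto X^u_T$ is affine and continuous into $L^1$. Suitable convex combinations of a maximizing sequence converge in norm. They still form a maximizing sequence by concavity. Since $U<0$, Fatou's lemma shows that the limit is optimal.

*Differentiability and the upper bound.* The function $V$ is concave, and
$$V(x+r)\ge\mathbb E[U(\hat X+r)],$$
with equality at $r=0$. The right side is $C^2$ in $r$, by (3.1) and dominated convergence. Thus $V$ is differentiable, with $V'(x)=\mathbb E[U'(\hat X)]$. Moreover,
$$0\ge V(x+r)+V(x-r)-2V(x)\ge-be^{b|r|}V'(x)r^2.$$
Hence $V'$ is locally Lipschitz. Wherever $V''(x)$ exists, $V''(x)\ge\mathbb E[U''(\hat X)]$, which is $A_V\le A^+(\hat X)$.

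*The lower bound.* Let $X$ be attainable from $x$ with finite expected utility. As $r\downarrow0$, the quotients
$$\frac{U(\hat X+r(X-\hat X))-U(\hat X)}r,\qquad 0<r\le1,$$
increase from an integrable variable to $U'(\hat X)(X-\hat X)$. Their expectations are nonpositive. By monotone convergence, the limit is integrable and
$$\mathbb E[U'(\hat X)(X-\hat X)]\le0.\tag{A.1}$$

For $s>0$, define $Z_s$ by $U'(Z_s)=sU'(\hat X)$, so that $|Z_s-\hat X|\le|\log s|/a$. Put
$$f(s)=\mathbb E\big[U(Z_s)+sU'(\hat X)(\hat X-Z_s)\big].$$
Dominated differentiation gives
$$f(1)=V(x),\qquad f'(1)=0,\qquad f''(1)=V'(x)/A^-(\hat X).$$
Let $X'$ be optimal from $x+r$. Concavity gives $U(X')\le U(Z_s)+sU'(\hat X)(X'-Z_s)$. Applying (A.1) to $X'-r$, we get
$$V(x+r)\le f(s)+srV'(x).$$
The choice $s=1-rA^-(\hat X)$ yields
$$V(x+r)\le V(x)+V'(x)\big(r-\tfrac12A^-(\hat X)r^2\big)+o(r^2).$$
Thus $A_V\ge A^-(\hat X)$. The remaining inequalities follow from (3.1) and $a\le A\le b$. $\square$

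*Proof of Proposition 3.3.* We use Bellman's principle in its standard form. The function $V$ is universally measurable, and for a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable wealth $\xi$, the variable $V(\sigma,\xi,\lambda_\sigma)$ is the essential supremum of the conditional expected utilities attainable from $\xi$. This rests on the strong Markov property of the Poisson measures and on measurable selection of nearly optimal strategies (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

It follows that
$$r\mapsto V(\sigma,\hat X_\sigma+r,\lambda_\sigma)-\mathbb E[U(\hat X_T+r)\mid\mathcal F_\sigma]$$
is nonnegative and vanishes at zero. Therefore
$$\mathbb E[U'(\hat X_T)\mid\mathcal F_\sigma]=V_x(\sigma,\hat X_\sigma,\lambda_\sigma).\tag{A.2}$$

Let $\sigma_j$ be the minimum of $T$ and the time of the $j$-th event after $t$, counting both claims and shocks. On $(t,\sigma_j]$, replace $\hat u$ by $u_s=u^*(s,\hat X_{s-},\lambda_{s-})$. Terminal wealth changes by a bounded amount, so (A.1) gives
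$$\mathbb E\Big[U'(\hat X_T)\int_t^{\sigma_j}(u_s-\hat u_s)\Big((1+\theta)\mu\lambda_s\,ds-\int z\,m^{(1)}(ds,dz)\Big)\Big]\le0.$$
Apply (A.2) at deterministic times and at the claim times, and then replace $m^{(1)}$ by its compensator. With $R_s$ denoting (3.3) at $(s,\hat X_{s-},\lambda_{s-})$, we obtain
$$\mathbb E\int_t^{\sigma_j}(u_s-\hat u_s)\big(1+\theta-R_s(\hat u_s)\big)\,\mu\lambda_s\,V_x(s,\hat X_{s-},\lambda_{s-})\,ds\le0.$$
Since $R_s$ is strictly increasing and $u_s$ is the pointwise maximizer, the integrand is strictly positive wherever $\hat u_s\ne u_s$. Hence $\hat u=u$ almost everywhere up to $\sigma_j$. Letting $j\to\infty$ completes the proof. $\square$
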